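# Exact Worst-Case Decay Exponent of the DREM Determinant for Almost All First-Order LTI Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dynamic regressor extension and mixing (DREM) reduces a linear regression with $q\ge2$ parameters to scalar regressions whose common regressor is a determinant $\Delta_N$. Yi and Ortega showed that, for $q+1$ first-order LTI filters with almost any complex poles, *interval excitation* (IE) keeps $\Delta_N(t)$ positive from some time on. This note determines how far positivity can be strengthened. For every bounded IE regressor and almost all poles, $\Delta_N(t)\ge\exp(-t^{17/16+\varepsilon})$ for large $t$. The exponent $17/16$ is optimal: a single smooth IE regressor forces $\Delta_N(t)\le\exp(-t^{17/16-\varepsilon})$ at arbitrarily large times, for *every* choice of poles. We also find the exact exponent for any $\ell\ge q$ complex poles and any $\ell\ge q+1$ real poles. The same exponent governs *persistent excitation* over a long window $T$. For poles in a compact set, a fixed small excitation level per unit time and bounds on finitely many derivatives, the worst-case lower envelope of $\Delta_N$ with $q+1$ complex poles is $t^{-T^{17/16+o(1)}}$.

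**Index Terms**—parameter estimation, excitation, Luenberger observers, lower bounds

## I. Introduction

The subject of this note is the linear regression equation
$$y(t)=\phi^\top(t)\theta,\tag{1}$$
where $\theta\in\mathbb R^q$ is unknown, $q\ge2$, and $\phi$ is bounded and measurable. The regressor is *intervally exciting* (IE) if $\int_0^{t_c}\phi\phi^\top ds>0$ for some $t_c$. It is $(T,\delta)$-*persistently exciting* (PE) if $\int_t^{t+T}\phi\phi^\top ds\ge\delta I_q$ for all $t\ge0$.

The DREM estimator [2] filters (1) and extracts scalar regressions with a common regressor $\Delta_N$. Yi and Ortega [1] proved that, if $\phi$ is IE and $q+1$ first-order LTI filters are used, then for almost all complex poles $\Delta_N(t)>0$ at every instant after some $t_\star$. Thus $\theta$ can be recovered from the current filter states. Their result does not say how ill-conditioned this recovery may become.

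Stable filters forget exponentially, so one might expect a bound $\Delta_N(t)\ge ce^{-Ct}$. We construct one regressor for which this fails whatever the poles are. We also show that the failure has a precise size: in the setting of [1], the worst-case decay is $\exp(-t^{17/16+o(1)})$.

*Notation.* $\mathbb C_{>0}$ is the open right half-plane and $(\cdot)^{\mathsf H}$ the Hermitian transpose. The unit coordinate vectors are $e_i$, and $\mathbf 1=\sum e_i$. For a multi-index, $|\cdot|$ is the sum of the entries. Positive constants $c,C$ may change from line to line. We write $f[\zeta_1,\dots,\zeta_n]$ for a divided difference, with repeated nodes allowed. Its modulus is at most the maximum of $|f^{(n-1)}|/(n-1)!$ on the convex hull of the nodes [13].

## II. Regressor Extension and DREM

### A. The mixed regressor

Following Lion [3], apply the filters $\lambda_i/(p+\lambda_i)$, $i=1,\dots,\ell$, where $p=d/dt$, to (1). This gives
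$$\dot\Phi=-\Lambda\Phi+\Lambda\mathbf 1\phi^\top,\qquad \dot Y=-\Lambda Y+\Lambda\mathbf 1y,\qquad\Lambda=\operatorname{diag}(\lambda_i).\tag{2}$$
We call the $\lambda_i$ the poles and, as in [1], take zero initial conditions. Then $Y=\Phi\theta$, and mixing yields
$$\operatorname{adj}\{\Phi^{\mathsf H}\Phi\}\Phi^{\mathsf H}Y=\Delta_N\theta,\qquad \Delta_N:=\det\{\Phi^{\mathsf H}\Phi\}.$$

We treat the *complex case*, $\lambda\in\mathbb C_{>0}^\ell$ with $\ell\ge q$, and the *real case*, $\lambda\in\mathbb R_{>0}^\ell$ with $\ell\ge q+1$. "Almost all" refers to Lebesgue measure on the respective space.

### B. Earlier results

Kreisselmeier's extension $\dot\Phi=-\lambda_0\Phi+\phi\phi^\top$ [4] preserves both IE and PE [5]. For large $t$ its determinant is at least $ce^{-q\lambda_0t}$ under IE, and at least a positive constant under PE.

For LTI filters, almost sure convergence of DREM was obtained in [6] for the identification of linear plants with periodic inputs. The closest work is [1], which allows general regressors. Besides the positivity claim recalled above, it shows that $\Delta_N$ is PE when $\phi$ is PE, smooth and satisfies a differential rank condition.

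The positivity claim rests on the generic injectivity theorem of Bernard and Andrieu [7] for Kazantzis–Kravaris–Luenberger (KKL) observers. That theorem builds on [8] and on a lemma of Coron [9]. Real eigenvalues are treated, for autonomous systems, in [10]. These generic injectivity results are qualitative. We know of no earlier rate for $\Delta_N(t)$ that covers arbitrary IE regressors.

Two general ideas below are borrowed. One is to quantify generic injectivity by coverings and the Borel–Cantelli lemma, as in [11]. The other is to replace a function by a Taylor polynomial and apply semialgebraic bounds, as in [12].

## III. Two Lemmas on the Filtered Regressor

Define the entire functions
$$F_t(\zeta):=\int_0^te^{-\zeta(t-s)}\phi(s)\,ds,\qquad f_{t,v}:=v^\top F_t .$$
They obey
$$e^{\zeta\tau}F_{t+\tau}(\zeta)=F_t(\zeta)+\int_0^\tau e^{\zeta s}\phi(t+s)\,ds.\tag{3}$$
The $i$th row of $\Phi(t)$ is $\lambda_iF_t^\top(\lambda_i)$. Since $\Phi$ is bounded,
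$$c\,\sigma^{2q}(t)\le\Delta_N(t)\le C\sigma^2(t),\qquad\sigma(t):=\min_{|v|=1}\max_i|f_{t,v}(\lambda_i)|,\tag{4}$$
where $v$ is real in the real case and complex in the complex case.

Put
$$\ell_1:=\ell-q+1,\qquad \ell_2:=\ell-\lfloor q/2\rfloor+1.$$
We use three types of tuples $z=(z_1,\dots,z_D)$ of *nodes*.

- **T1** $\ell_1$ real poles, with $(d,D)=(1,\ell_1)$.
- **T2** $\ell_1$ complex poles and their conjugates, with $(d,D)=(1,2\ell_1)$.
- **T3** $\ell_2$ complex poles, with $(d,D)=(2,\ell_2)$.

Type T1 belongs to the real case, and T2 and T3 to the complex case. Each tuple has $D\ge2$ entries and $dD$ real degrees of freedom. When $d=1$, the monic polynomial with these roots is real. Let $\nu$ be the smallest available value of $dD^2$:
$$\nu=\begin{cases}\ell_1^2&\text{in the real case,}\\ \min\{4\ell_1^2,\,2\ell_2^2\}&\text{in the complex case,}\end{cases}\qquad\beta:=1+\frac1\nu.\tag{5}$$
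For $q+1$ complex poles, $\ell_1=2$ and $\ell_2\ge3$, so $\beta=17/16$ for every $q\ge2$.

The first lemma says that a small filter state can be made far smaller without knowing the poles. For a polynomial $P$, write $\mathcal L(P,r):=\{\zeta:|P(\zeta)|\le r\}$.

**Lemma 1.** Fix $d\in\{1,2\}$, $D\ge2$, $0<\alpha<1/(dD^2)$, an integer $k_0$, and a compact set $\mathcal K$ of monic polynomials of degree $D$, real if $d=1$. There are $c,C_*,\rho_*>0$ with the following property.

Let $\rho\ge\rho_*$, $C_*\rho<\Psi\le\exp(\rho^{1/3})$ and $\mathcal C_0\subset\mathcal K$. Let $H$ be entire, real on $\mathbb R$ if $d=1$, with $|H|\le e^{-\Psi}$ on $\mathcal L(P,e^{-\rho})$ for all $P\in\mathcal C_0$. Then there is $w\in C_c^\infty(0,1)$, real if $d=1$, such that $|w^{(k)}|\le e^{-c\Psi}$ for $k\le k_0$ and every $P\in\mathcal C_0$ has a time $s_P\in(0,1)$ with
$$\Big|H(\zeta)+\int_0^{s_P}e^{\zeta s}w(s)\,ds\Big|\le\exp\big(-c\Psi(\Psi/\rho)^\alpha\big)\quad\text{at all roots of }P.$$

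The second lemma limits how flat $f_{t,v}$ can be at typical nodes. From now on $K\subset\mathbb C_{>0}$ is a compact rectangle symmetric about the real axis, and $S$ runs over the powers of two.

**Lemma 2.** Let $M_S=O(S)$ be positive integers. Suppose that, for all large $S$,
$$\max_{j\le M_S}|f_{t,v}[\zeta_1,\dots,\zeta_j]|>S^{-M_S}\tag{6}$$
for all $t\in[S,2S]$, unit $v\in\mathbb C^q$ and $\zeta_1,\dots,\zeta_{M_S}\in K$.

Fix one of the types T1–T3 and $1/(dD^2)<\alpha<1$. There are $m_0,C_0\ge1$, depending only on $q,d,D,\alpha,K$, such that for almost every $z\in K^D$ of that type and all large $S$,
$$\max_{i\le D,\ k\le m_0}|f_{t,v}^{(k)}(z_i)|\ge S^{-C_0M_S^{1+\alpha}}\tag{7}$$
for all $t\in[S,2S]$ and unit $v\in\mathbb C^q$.

Both lemmas are proved in the Appendix.

## IV. Main Results

**Proposition 1.** Consider (2) in the real or the complex case, with $\beta$ given by (5).

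- **B1** Let $\phi$ be bounded and IE. For almost all $\lambda$ and every $\varepsilon>0$,
$$\Delta_N(t)\ge\exp(-t^{\beta+\varepsilon})\quad\text{for all sufficiently large }t.$$
- **B2** There is a smooth IE regressor, tending to zero with all its derivatives, such that for every admissible $\ell$, *every* $\lambda$ and every $\varepsilon>0$,
$$\Delta_N(t)\le\exp(-t^{\beta-\varepsilon})\quad\text{for an unbounded set of times }t.$$

*Proof.* We first show that (6) implies a lower bound on $\sigma$. We then derive (6) from IE, which gives B1, and finally construct the regressor of B2.

*Step 1: a bound on $\sigma$.* Assume (6) and let $1/\nu<\alpha<1$. We claim that, for almost all $\lambda\in K^\ell$ and all large $S$,
$$\sigma(t)\ge S^{-CM_S^{1+\alpha}},\qquad t\in[S,2S],\tag{8}$$
where $C$ depends only on $q,\ell,\alpha,K$.

By Lemma 2 we may assume that (7) holds, with common $m_0$ and $C_0$, for every tuple of an available type formed from the poles. Let $\eta_0\le1/S$ be the right side of (7). Put $\eta_{j+1}=\eta_j^{16\ell}$ and $J=\ell(m_0+1)+1$.

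Suppose that $\sigma(t)\le\eta_J$, with minimizer $v$, and write $f=f_{t,v}$. For some $j<J$, the interval $(\xi,\eta):=(\eta_{j+1},\eta_j)$ contains none of the numbers $|f^{(k)}(\lambda_i)|$, $k\le m_0$. Let $I$ be the set of $i$ for which all these numbers are at most $\xi$. By (7), $|I|<\ell_1$ in the real case and $|I|<\ell_2$ in the complex case. For each $i\notin I$ there is $k_i<m_0$ with
$$|f^{(k)}(\lambda_i)|\le\xi\quad(k\le k_i),\qquad|f^{(k_i+1)}(\lambda_i)|\ge\eta .$$

Let $d_0=1$ in the real case and $d_0=2$ in the complex case. Fix $S$, $j$, $I$ and the poles indexed by $I$. We construct a list of at most
$$CS\,\xi^{1/2-d_0(\ell-|I|)}\tag{9}$$
holomorphic functions, uniformly bounded near $K$ and independent of the other poles, one of which satisfies
$$|g^{(k_i)}(\lambda_i)|\le C\xi/\eta,\qquad|g^{(k_i+1)}(\lambda_i)|\ge\eta/2\qquad(i\notin I).\tag{10}$$
We use that $f_{t,v}$ is bounded and Lipschitz in $(t,v)$, uniformly on a neighborhood of $K$. There are four cases.

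(i) *Real case, $I$ empty.* List the $f_{t',v'}$ with $(t',v')$ in a $\xi$-net. There are at most $CS\xi^{-q}$ of them, and $\ell\ge q+1$.

(ii) *Real case, $I$ contains some $i_0$.* Let $t'$ be the largest multiple of $\sqrt\xi$ not exceeding $t$. By (3), $e^{\zeta(t-t')}f$ equals $f_{t',v}$ plus a constant plus $O(\xi)$. Evaluating at $\lambda_{i_0}$ shows that the constant is $-f_{t',v}(\lambda_{i_0})+O(\xi)$. So list the functions $f_{t',v'}-f_{t',v'}(\lambda_{i_0})$, with $v'$ in a $\xi$-net. There are at most $CS\xi^{1/2-q}$ of them, and $\ell-|I|\ge q$.

(iii) *Complex case, $|I|<\ell_1$.* Proceed as in (i), with $v$ taken modulo a unimodular factor. There are at most $CS\xi^{1-2q}$ functions, and $\ell-|I|\ge q$.

(iv) *Complex case, $\ell_1\le|I|<\ell_2$.* Let $t'$ be the multiple of $\xi$ nearest to $t$. Let $W$ have the rows $F_{t'}^{(k)}(\lambda_i)^\top$, for $i\in I$ and $k\le m_0$. Then $|Wv|\le C\xi$. By (7) for type T2 and conjugate symmetry, $|Wx|\ge\eta/2$ for every *real* unit vector $x$.

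Let $V$ be spanned by the eigenvectors of $W^{\mathsf H}W$ with eigenvalues below $\eta^2/4$. It contains no nonzero real vector, so $V\cap\bar V=\{0\}$ and $\dim V\le\lfloor q/2\rfloor$. Moreover, $v$ is within $C\xi/\eta$ of $V$. List the $f_{t',v'}$ with $v'$ in a $\xi$-net of the unit sphere of $V$ modulo unimodular factors. There are at most $CS\xi^{1-2\lfloor q/2\rfloor}$ of them, and $\ell-|I|\ge\lfloor q/2\rfloor$.

For a fixed $g$, (10) confines each $\lambda_i$, $i\notin I$, to a set of measure at most $C(\xi/\eta^3)^{d_0}$. Indeed, cut its range into $O(\eta^{-d_0})$ intervals or squares of side $c\eta$. In each of them the solutions of (10) have diameter $O(\xi/\eta^2)$.

Multiply these bounds by (9), integrate over the poles indexed by $I$, and sum over $j$, $I$ and the $k_i$. The poles that satisfy (7) but have $\sigma(t)\le\eta_J$ for some $t\in[S,2S]$ have measure at most
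$$CS\max_j\eta_{j+1}^{1/2}\eta_j^{-6\ell}\le CS^{-3}.$$
The Borel–Cantelli lemma gives (8).

*Step 2: proof of B1.* By IE, the transform $\int_0^\infty e^{\zeta s}v^\top\phi(s)\,ds$ does not vanish identically on $[-2,-1]$ unless $v=0$. Its maximum modulus there is therefore a norm on $\mathbb C^q$. On this interval $e^{\zeta t}f_{t,v}(\zeta)$ converges uniformly to the transform. Hence $\max_{[-2,-1]}|f_{t,v}|\ge1$ for all large $t$ and all unit $v$.

For $t\in[S,2S]$ and $M$ nodes in $K$, Newton's interpolation formula now gives
$$1\le C^M\max_{j\le M}|f_{t,v}[\zeta_1,\dots,\zeta_j]|+e^{4S}(CS)^{M+1}/M!.$$
If $M=M_S$ is a large enough constant multiple of $S$, the last term is at most $1/2$, and (6) follows for large $S$. Combine (8) with (4), let $\alpha\downarrow1/\nu$ along a sequence, and exhaust $\mathbb C_{>0}$ by rectangles. This proves B1.

*Step 3: proof of B2.* For $d=1$, call the components of $\phi$ its *channels*. For $d=2$, the channels are $\phi_{2j-1}+\mathrm i\phi_{2j}$, $j\le\lfloor q/2\rfloor$. The channels of $F_t$ are defined likewise.

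If all channels of $F_t$ have modulus at most $a$ at the nodes of a tuple formed from the poles, then
$$\sigma(t)\le Ca.\tag{11}$$
For T1 and T2, take a unit $v$ annihilated by the other $q-1$ rows of $\Phi$. For T3, take $v$ in the span of the vectors $e_{2j-1}+\mathrm ie_{2j}$, annihilated by the other $\lfloor q/2\rfloor-1$ rows.

For each $(d,D)$, exhaust the monic polynomials of degree $D$ with roots in $\mathbb C_{>0}$, real if $d=1$, by countably many compact sets $\mathcal K$. Enumerate the data $(d,D,\alpha,\mathcal K)$ with rational $\alpha\in(0,1/(dD^2))$ so that each occurs infinitely often.

Start from any smooth, compactly supported IE regressor. At stage $n$, take the $n$th datum and $k_0=n$, and keep $\phi=0$ until a large time $t_n$. For small $r$, the sets $\mathcal L(P,r)$, $P\in\mathcal K$, lie in a fixed compact subset of $\mathbb C_{>0}$. On that set all channels of $F_{t_n}$ are at most $e^{-ct_n}$, where $c$ depends only on $\mathcal K$.

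Apply Lemma 1 to each channel, with $\mathcal C_0=\mathcal K$, $\Psi=ct_n$ and $\rho=(\log\Psi)^3$. Use $w(t-t_n)$ as that channel of $\phi$ on $[t_n,t_n+1]$, leaving any unused component zero. Take $t_n$ so large that the first $n$ derivatives of this piece, and the piece itself, are at most $1/n$, and that the bound of Lemma 1 is at most $\exp(-t_n^{1+\alpha-1/n})$.

Given $\ell$, $\lambda$ and $\varepsilon$, form from the poles a tuple with $dD^2=\nu$, and let $P$ have these roots. Infinitely many stages have this $(d,D)$, a set $\mathcal K\ni P$ and $1+\alpha>\beta-\varepsilon/2$. At the times $t_n+s_P$ of these stages, (3), (11) and (4) give B2. ∎

Under PE the lower envelope is a power of $t$, and $\beta$ describes how that power grows with the window.

**Proposition 2.** Fix $\ell$, the real or the complex case, the rectangle $K$, an integer $k_0\ge1$ and $\varepsilon>0$. Let $\mathcal P$ be the class of $(T,\mu T)$-PE regressors with $|\phi^{(k)}|\le1$ for $0\le k\le k_0$. For every sufficiently small $\mu>0$, and then for all sufficiently large $T$, the following hold.

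- **B3** For each $\phi\in\mathcal P$ and almost all $\lambda\in K^\ell$, $\Delta_N(t)\ge t^{-T^{\beta+\varepsilon}}$ for all sufficiently large $t$.
- **B4** There is $\phi\in\mathcal P$ such that, for every $\lambda\in K^\ell$, $\Delta_N(t)\le t^{-T^{\beta-\varepsilon}}$ for an unbounded set of times $t$.

*Proof.* Here $c$ and $C$ do not depend on $T$.

*Proof of B3.* By (8) and (4), it suffices to verify (6) with a constant $M_S=M=O(T\log T)$.

Suppose that (6) fails for a fixed $M$ and infinitely many $S$. Along a subsequence the nodes converge, and the signals $s\mapsto v^\top\phi(t-s)$ converge locally uniformly to some $u$. This limit is $1$-Lipschitz, with $|u|\le1$ and $\int_0^T|u|^2ds\ge\mu T$. Its Laplace transform $f$ has at least $M$ zeros in $K$, counted with multiplicity.

By Plancherel's theorem,
$$\int_{\mathbb R}|f(2/T+\mathrm i\omega)|^2d\omega\ge2\pi e^{-4}\mu T.$$
Since $\zeta f(\zeta)-u(0)$ is the transform of $\dot u$, the range $|\omega|>\Omega\ge1$ contributes at most $CT/\Omega$. For a suitable $\Omega=\Omega(\mu)$, the range $|\omega|\le\Omega$ thus contributes at least $cT$.

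On the half-plane $\operatorname{Re}\zeta>1/T$ we have $|f|\le T$. At $\zeta=2/T+\mathrm i\omega$ with $|\omega|\le\Omega$, the Blaschke factor of a zero $z\in K$ has squared modulus
$$1-\frac{4(\operatorname{Re}z-1/T)}{T\,|\zeta+\bar z-2/T|^2}\le1-\frac cT.$$
Dividing out $M$ such factors gives $cT\le2\Omega T^2e^{-cM/T}$, so $M\le CT\log T$. Hence (6) holds for any larger $M$.

*Proof of B4.* Choose a type with $dD^2=\nu$, and $\alpha\in(0,1/\nu)$ with $1+\alpha>\beta-\varepsilon$. Let $\mathcal K$ consist of the monic polynomials of degree $D$ with roots in $K$, real if $d=1$. Fix $r_*\in(0,1]$ so that all $\mathcal L(P,r_*)$ lie in one compact subset of $\mathbb C_{>0}$.

Divide time into blocks of length $T/2$. Begin each block with $\lfloor T/4\rfloor$ copies of a fixed smooth IE signal supported in $(0,1)$ that obeys the derivative bounds. This makes $\phi$ $(T,\mu T)$-PE for small $\mu$. Then set $\phi=0$ until the time $t_0$ that lies two units before the end of the block. Thus $|F_{t_0}|\le Ce^{-cT}$ on every $\mathcal L(P,r_*)$.

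For each sufficiently large $n$ in turn, partition $\mathcal K$ into at most $C2^{dDn}$ cells of diameter at most $r=2^{-n}$, in the norm of Appendix A. Assign one block to each cell. In that block, pick $P$ in the cell, put $m=\lfloor T/\log^2T\rfloor$, and treat each channel $H$ of $F_{t_0}$ in two steps.

First, fix a rescaling $b$ of the bump (14), with support so short that $\hat b(\zeta)=\int e^{\zeta s}b(s)ds$ has modulus at least $1/2$ on all the sets $\mathcal L(P,r_*)$. Let $Q$ be the interpolant (12) of $H/\hat b$, and apply the input $-Q(-d/ds)b(s)$ at times $t_0+s$, $s\in[0,1]$. By (13) and (14), its derivatives up to order $k_0$ are at most $e^{-cT}(Cm)^{Cm}$, which tends to zero as $T\to\infty$.

By (3), the resulting channel of $F_{t_0+1}$ is divisible by $P^m$. It is bounded by $C$ on $\mathcal L(P,r_*)$. By the maximum principle it is at most $C(2r/r_*)^m\le r^{m/2}$ on $\mathcal L(P',r)$, for every $P'$ in the cell.

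Second, on $[t_0+1,t_0+2]$ apply the input of Lemma 1 for this cell, with $\rho=n\log2$ and $\Psi=m\rho/2$. The hypotheses hold, and $\phi\in\mathcal P$, once $T$ and then the first $n$ are large.

For every $\lambda\in K^\ell$ and every large $n$, (11) now gives a time $t\le CT2^{dDn}$, in a block of stage $n$, at which
$$\sigma(t)\le C\exp(-cm^{1+\alpha}n)\le t^{-cm^{1+\alpha}}.$$
Together with (4), this proves B4. ∎

We close the section with three remarks.

*Remark 1.* The following informal count explains the exponent. Suppose $F_t$ has a zero of multiplicity $m$ at $D$ nodes, up to an error $e^{-\psi}$. A bounded input can correct that error in time about $e^{-\psi/(Dm)}$. The regressor can therefore try about $e^{\psi/(Dm)}$ positions of the nodes, and in dimension $dD$ one of them lies within $e^{-\psi/(dD^2m)}$ of the true position. Each unit of multiplicity given up multiplies $\psi$ by about $1+1/(dD^2m)$. Starting from $m\approx\psi\approx t$, this leads to $t^{1+1/(dD^2)}$.

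*Remark 2.* The results bear on the KKL estimate $\hat\theta=(\Phi^{\mathsf H}\Phi)^{-1}\Phi^{\mathsf H}Y$, which [1] discusses under PE. The gain from an initial error $Y(0)$ to $\hat\theta(t)-\theta$ lies between $ce^{-Ct}/\sigma(t)$ and $C/\sigma(t)$. Under IE alone, its worst-case almost sure growth is therefore $\exp(t^{\beta+o(1)})$. With Kreisselmeier's extension the same gain stays bounded after the excitation interval.

*Remark 3.* B2 and B4 concern instantaneous values of $\Delta_N$. They are compatible with the claims of [1] and do not assert that the gradient form of DREM fails to converge. In B4 the integer $k_0$ is arbitrary but finite. We do not claim the same exponent for PE regressors with all derivatives bounded.

## V. Examples

For every $q\ge2$, formula (5) gives the following exponents.

| Number of filters | Real poles | Complex poles |
|---|---|---|
| $\ell=q$ | not covered | $5/4$ |
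| $\ell=q+1$ | $5/4$ | $17/16$ |

Thus B1 also provides a guarantee for $q$ complex poles, a case left without one in [1]. For $q$ real poles no general bound is possible. With $q=2$, $\phi=\operatorname{col}(1,\sin t)$ and distinct poles, $\det\Phi$ approaches a nonzero sinusoid and so vanishes infinitely often.

The IE simulation in [1] uses $q=2$, the poles $0.2$, $0.3$, $0.4$, and a regressor that vanishes after $t=5$. From then on $\Delta_N$ is a sum of three exponentials. Step 3 above can start from this regressor. It adds an arbitrarily small smooth signal, chosen without reference to the poles, after which $\Delta_N(t)\le\exp(-t^{5/4-\varepsilon})$ at arbitrarily large times.

## Appendix

### A. Proof of Lemma 1

Let $B$ be a closed disc containing all $\mathcal L(P,1)$, $P\in\mathcal K$. Measure polynomials by their maximum modulus on $B$. If $\|P-P'\|\le r\le1$, then $\mathcal L(P',r)\subset\mathcal L(P,2r)$.

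*Interpolation.* Let $g$ be holomorphic near $\mathcal L(P,r)$, with $r\le1$ and $|g|\le a$ on that set. Hermite's formula
$$Q(\zeta)=\sum_{k=0}^{m-1}\frac{P(\zeta)^k}{2\pi\mathrm i}\oint_{|P|=r}\frac{g(x)}{P(x)^{k+1}}\,\frac{P(x)-P(\zeta)}{x-\zeta}\,dx\tag{12}$$
gives the unique polynomial of degree less than $Dm$ for which $P^m$ divides $g-Q$. It is real if $P$ and $g$ are. The contour is an algebraic curve of degree $2D$ in $B$, so its length is bounded by Crofton's formula. In particular, $|Q|\le Cma/r$ on $\mathcal L(P,r)$. Writing $\|Q\|_1$ for the sum of the moduli of the coefficients, we get
$$\|Q\|_1\le C^mar^{-m},\qquad|g-Q|\le\frac{Cma}{r}\Big(\frac{|P|}{r}\Big)^m\ \text{ on }\mathcal L(P,r).\tag{13}$$
The second bound is the maximum principle for $(g-Q)/P^m$.

*A reproducing pulse.* The standard bump on $(0,1)$, normalized to unit integral, satisfies
$$b_0(s)=c\,e^{-1/(s(1-s))},\qquad\|b_0^{(k)}\|_\infty\le C^{k+1}k^{2k}.\tag{14}$$
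Let $n=\lceil\Psi^3\rceil$, $\delta=1/(8n^2)$ and $b(s)=\delta^{-1}b_0(s/\delta)$. For real polynomials $u$ of degree at most $n$, Markov's inequality $\|u'\|_\infty\le2n^2\|u\|_\infty$ on $[0,1]$ gives
$$|u(0)|\le2\max_{x\in[\delta,1-\delta]}\Big|\int u(x+s)b(s)\,ds\Big|.$$
By the Hahn–Banach theorem, $u(0)$ is the integral of these averages against a fixed real measure on $[\delta,1-\delta]$ of total variation at most $2$. Let $\chi$ be the convolution of that measure with $b$. It is smooth and supported in $[\delta,1]$, with $\int|\chi|\le2$ and $\int u\chi=u(0)$. Hence
$$\|\chi^{(k)}\|_\infty\le n^{C(k+1)}\ \ (k\le n),\qquad\int e^{xs}\chi(s)\,ds=1+O(e^{-n})\ \ (|x|\le1).\tag{15}$$

*Scales.* Put $\kappa=\alpha/(1+\alpha)<1/(1+dD^2)$. Choose $\kappa'>\kappa$ and $\eta>0$ with
$$\kappa'\big(1+dD^2(1+\eta)\big)<1.\tag{16}$$
Define
$$\rho_j=(1+\eta)^j\rho,\quad\Psi_j=(1+\eta)^{\kappa j}\Psi,\quad r_j=e^{-\rho_j},\quad m_j=\lceil\kappa'\Psi_j/\rho_j\rceil,\quad\tau_j=r_j^{dD}n^{-3j}.$$
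Let $J\ge1$ be the first index with $\Psi_J\le C_*\rho_J$. Then $J=O(\log\Psi)$, and both $\rho_J$ and $\Psi_J$ are comparable to $\Psi(\Psi/\rho)^\alpha\le\Psi^2$.

We take $C_*$ large and then $\rho_*$ large. Below, $o(\cdot)$ refers to $\rho_*\to\infty$. Since $\log\Psi\le\rho^{1/3}$ and $m_j\le\Psi$, both $J\log n$ and $\log m_j$ are $o(\rho)$.

*Schedule.* Partition $\mathcal C_0$ into at most $Cr_1^{-dD}$ cells of diameter at most $r_1$. For $1\le j<J$, partition each cell of depth $j$ into at most $C(r_j/r_{j+1})^{dD}$ children of diameter at most $r_{j+1}$.

Give each cell $\mathcal C$ of depth $j\ge1$ a time slot $[s_{\mathcal C}-\tau_j,s_{\mathcal C}+\tau_j]$. The slots of depth one fit disjointly in $(0,1)$. The slots of the children of $\mathcal C$ have total length at most $Cn^{-3}\tau_j$. We place them disjointly in $(s_{\mathcal C}-\delta\tau_j,s_{\mathcal C}+\delta\tau_j)$.

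*Successive cancellations.* Starting with $H_{\mathcal C_0}=H$, we define entire functions such that, for a cell $\mathcal C$ of depth $j$,
$$|H_{\mathcal C}|\le e^{-\Psi_j}\quad\text{on }\mathcal L(P,r_j)\text{ for all }P\in\mathcal C.\tag{17}$$
Let $\mathcal C'$ be a child of $\mathcal C$ and pick $P\in\mathcal C'$. Let $Q_{\mathcal C'}$ be the interpolant (12) of $e^{-\zeta s_{\mathcal C'}}H_{\mathcal C}$, with $m=m_j$ and $r=r_j$. Set
$$H_{\mathcal C'}=H_{\mathcal C}-e^{\zeta s_{\mathcal C'}}Q_{\mathcal C'}.$$
On $\mathcal L(P,2r_{j+1})$, (13) gives
$$\log|H_{\mathcal C'}|\le-\Psi_j+2\rho_j-m_j(\eta\rho_j-\log2)\le-(1+\kappa\eta)\Psi_j\le-\Psi_{j+1}.$$
The middle inequality uses $\kappa'>\kappa$ and $\rho_j<\Psi_j/C_*$. Thus (17) passes to $\mathcal C'$.

*The input.* For a cell of depth $j+1$, put $\tau=\tau_{j+1}$ and
$$w_{\mathcal C}(s)=Q_{\mathcal C}\Big(-\frac d{ds}\Big)\,\frac1\tau\Big[\chi\Big(\frac{s-s_{\mathcal C}}\tau\Big)-\chi\Big(\frac{s_{\mathcal C}-s}\tau\Big)\Big].$$
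Let $w$ be the sum of these functions, whose supports are disjoint. For $k\le k_0$, (13) and (15) give
$$|w_{\mathcal C}^{(k)}|\le C^{m_j}e^{-\Psi_j}r_j^{-m_j}(n^C/\tau_{j+1})^{Dm_j+k}.$$
The logarithm of the right side is at most
$$-\Psi_j+\big(1+dD^2(1+\eta)+o(1)\big)m_j\rho_j+C\rho_j.$$
By (16) this is at most $-c\Psi_j$ when $C_*$ is large. The same estimate shows that $|Q_{\mathcal C}|\le1$ on $B$.

Integrate by parts and use (15). The left half of $w_{\mathcal C}$ contributes $-e^{\zeta s_{\mathcal C}}Q_{\mathcal C}(\zeta)+O(e^{-n})$ to $\int e^{\zeta s}w\,ds$, uniformly on $B$. The right half contributes $e^{\zeta s_{\mathcal C}}Q_{\mathcal C}(\zeta)+O(e^{-n})$.

For $P$ in a cell $\mathcal C$ of depth $J$, take $s_P=s_{\mathcal C}$. By that time, exactly the left halves of the pulses of $\mathcal C$ and its ancestors have acted. Every other pulse has acted completely or not at all. There are $e^{O(\Psi^2)}$ cells, so
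$$H(\zeta)+\int_0^{s_P}e^{\zeta s}w\,ds=H_{\mathcal C}(\zeta)+O\big(e^{C\Psi^2-\Psi^3}\big).$$
Now (17) with $j=J$ proves the lemma. ∎

### B. An algebraic estimate

**Lemma 3.** Let $\Pi:\mathbb C^D\to\mathbb C^q$ be polynomial of degree at most $N$, with $N\ge2$. Let $b\ge q$ be an integer and $a,A>0$. Consider the $z\in K^D$ for which some unit $v\in\mathbb C^q$ satisfies
$$|v^\top\partial^\gamma\Pi(z)|\le a\quad(|\gamma|\le b,\ \gamma_1<q),\qquad|v^\top\partial_1^b\Pi(z)|\ge A.$$
The set $E$ of the values $\operatorname{Re}z_1$ has measure $|E|\le N^C(a/A)^{1/b}$, where $C$ depends only on $q,D,b,K$. The same holds for $\operatorname{Im}z_1$.

*Proof.* We use effective quantifier elimination [14, Ch. 14] in the following form. Suppose a first-order formula over $\mathbb R$ has a bounded number of variables and of polynomial conditions, each of degree $O(N)$. Then the set it defines is a Boolean combination of at most $N^C$ polynomial sign conditions of degree at most $N^C$. Here $C$ does not depend on the coefficients.

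Call such sets, and functions with such graphs, *tame*. Tameness survives a bounded number of arithmetic operations, compositions, differentiations and case distinctions. A tame subset of $\mathbb R$ is a union of at most $N^C$ intervals and points. A tame function of one variable is smooth off a finite set.

We first show that a real tame function $g$ of one variable satisfies
$$|\{x:r|g'(x)|>|g(x)|\}|\le N^Cr\qquad(r>0).\tag{18}$$
Up to finitely many points, this set consists of at most $N^C$ intervals on which $g$ is $C^1$ and nonzero. Let $I$ be a bounded subinterval of one of them. The graph of $g$ has empty interior, so there is a nontrivial relation $\sum_kp_k(x)g(x)^k=0$ of degree $N_1\le N^C$.

Choose $I'\subset I$ with $|I'|\ge c|I|/N_1^2$, at distance at least $|I'|$ from all complex roots of the nonzero $p_k$. On $I'$ each such $|p_k|$ varies by a factor of at most $2^{N_1}$. At each point, the two largest terms of the relation have moduli within a factor $N_1$ of each other. Hence the values of $\log|g|$ on $I'$ lie in $O(N_1^2)$ intervals of length $O(N_1)$. The slope of $\log|g|$ exceeds $1/r$ in modulus, so $|I'|\le CN_1^3r$. This proves (18).

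Suppose that $|E|>0$. For $x\in E$, let $(z(x),v(x))$ be the lexicographically least admissible pair with $\operatorname{Re}z_1=x$. It exists by compactness and is tame, and $|z_1'|\ge1$. For $0<r\le1$ put $\mathcal D=(r/z_1')\,d/dx$.

We apply the classical reduction of order to $v$. Set $v_0=v$ and
$$v_{k+1}=\mathcal Dv_k-(\mathcal Dc_k/c_k)v_k,$$
where $c_k$ is the first nonzero coordinate of $v_k$, or $1$ if $v_k=0$. Each step removes one more coordinate, so off a finite set $v_k=0$ for $k\ge q$.

Put $u_{\gamma,k}=r^{\gamma_1}v_k^\top(\partial^\gamma\Pi)(z)$. The chain rule gives
$$u_{\gamma+e_1,k}+u_{\gamma,k+1}=\mathcal Du_{\gamma,k}-\frac{\mathcal Dc_k}{c_k}u_{\gamma,k}-\sum_{i\ge2}(\mathcal Dz_i)u_{\gamma+e_i,k}.\tag{19}$$
Take $r=|E|N^{-C}$ with $C$ large. Apply (18) to the real and imaginary parts of all $z_i$, $c_k$ and $u_{\gamma,k}$ with $|\gamma|+k\le b$. This yields a point of $E$ at which each of these functions satisfies $|\mathcal Dg|\le|g|$.

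At that point, let $U_j$ be the largest $|u_{\gamma,k}|$ with $\gamma_1+k=j$ and $|\gamma|+k\le b$. Fix $\gamma_2,\dots,\gamma_D$. By (19), the moduli of consecutive entries on the diagonal $\gamma_1+k=j$ differ by at most $CU_{j-1}$. If $j<q$, the entry with $k=0$ is at most $a$. If $j\ge q$, the entry with $k=j$ is zero.

Thus $U_0\le a$ and $U_j\le a+CU_{j-1}$, which gives $r^bA\le U_b\le Ca$. This is the required bound. The argument for $\operatorname{Im}z_1$ is identical. ∎

### C. Proof of Lemma 2

Choose an integer $L$, and then an integer $n_0$, so large that
$$dD^2\alpha\,\frac L{L+Dq}\,\frac{n_0}{n_0+L}=1+c_0>1.\tag{20}$$
Put $R=L+q$ and $m_0=n_0+R$. Multiplying $M_S$ by a fixed integer preserves (6), so we may assume $M_S>Dn_0+L$. For a large $C_1\ge2$, fixed at the end, let $C_0=C_1+1$ and
$$\psi(M)=C_1M_S^{1+\alpha}M^{-\alpha}\log S.$$
Exponents denoted by $C$ below do not depend on $C_1$, $M_S$ or $\phi$.

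Let $z$ have distinct entries, let $S$ be large depending on $z$, and suppose that (7) fails at some $(t,v)$. We show that $z$ lies in an exceptional set, depending only on $S$, of measure at most $1/S$. The Borel–Cantelli lemma then completes the proof.

*Locating a jump.* Let $G_{\mathbf k}$ be the divided difference of $f_{t,v}$ with $z_i$ repeated $k_i$ times. For $i\ne j$,
$$(z_i-z_j)G_{\mathbf k+e_i+e_j}=G_{\mathbf k+e_i}-G_{\mathbf k+e_j}.\tag{21}$$
Call $\mathbf n$ *flat* if $|G_{\mathbf k}|\le e^{-\psi(|\mathbf n|)}$ on the box $\mathbf n+\{0,\dots,R\}^D$ and at all nonzero points of some increasing lattice path from $0$ to $\mathbf n$.

Since (7) fails, (21) shows that $n_0\mathbf 1$ is flat. By (6), no $\mathbf n$ with $M_S\le|\mathbf n|\le2M_S$ is flat, because $\psi\ge M_S\log S$ in that range. Hence there is a flat $\mathbf n\ge n_0\mathbf 1$, with $M:=|\mathbf n|<M_S$, such that no $\mathbf n+\mathbf c$ with $\mathbf c\ge0$ and $|\mathbf c|=L$ is flat. Put
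$$a=e^{-\psi(M)},\qquad A=S^{-1}e^{-\psi(M+L)},\qquad h=\psi(M)-\psi(M+L).$$
We have
$$h\ge\frac{\alpha L\,\psi(M)}{M+L},\qquad\frac{\psi(M)}M\ge C_1\log S.\tag{22}$$
In particular, $a\le A/S$ when $C_1$ is large.

Let $b_i\in\{1,2,\dots,\infty\}$ be the least $j\ge1$ with $|G_{\mathbf n+(R+j)e_i}|>A$. We claim that
$$\sum_i(b_i-1)<L.\tag{23}$$
Otherwise choose $\mathbf c$ with $0\le c_i<b_i$ and $|\mathbf c|=L$. By (21), every $G_{\mathbf k}$ with $\mathbf n\le\mathbf k\le\mathbf n+\mathbf c+R\mathbf 1$ is a linear combination of the $G_{\mathbf n+je_i}$, $0\le j\le R+c_i$. Its coefficients are bounded in terms of $z$, $R$ and $L$. So $|G_{\mathbf k}|\le SA$, and $\mathbf n+\mathbf c$ is flat, a contradiction.

*Freezing time.* Let $\tau=e^{-\psi(M)/M}$, and let $t'$ be the largest multiple of $\tau$ not exceeding $t$. By (3) and the Leibniz rule for divided differences, for $k\ge M$ nodes in $K$,
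$$f_{t',v}[\zeta_1,\dots,\zeta_k]=e^{\zeta_k(t-t')}f_{t,v}[\zeta_1,\dots,\zeta_k]+O\Big(\tau\max_{j<k}|f_{t,v}[\zeta_1,\dots,\zeta_j]|+\tau^M\Big).$$
Here $\tau^M=a$. We order the nodes along the path to $\mathbf n$, continued inside the box or along an axis.

Next replace $F_{t'}$ by its Taylor polynomial at $0$ of degree $N=S^3$. The $k$th Taylor coefficient is at most $C(2S)^{k+1}/k!$. By Cauchy's formula, every divided difference with nodes in $K$ therefore changes by $O(e^{-S^3})=o(a)$.

Let $\Gamma_{\mathbf k}(z)\in\mathbb C^q$ denote the divided differences of this Taylor polynomial. We have shown that
$$|v^\top\Gamma_{\mathbf k}(z)|\le Ca\ \text{ on the box at }\mathbf n,\qquad|v^\top\Gamma_{\mathbf n+(R+b_i)e_i}(z)|\ge A/2\ \text{ for each }i.\tag{24}$$

*Counting.* Each $\Gamma_{\mathbf k}$ is a polynomial in $z$ of degree at most $N$, and $\partial_i\Gamma_{\mathbf k}=k_i\Gamma_{\mathbf k+e_i}$. Apply Lemma 3 in the $i$th coordinate, with
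$$\Pi=\Gamma_{\mathbf n+(R-q+1)e_i},\qquad b=b_i+q-1\le R.$$
By (24), its hypotheses hold with thresholds $S^Ca$ and $A/2$. So $\operatorname{Re}z_i$ and $\operatorname{Im}z_i$ each lie in a set of measure at most
$$r_i=S^Ce^{-h/(b_i+q-1)},$$
and these sets depend only on $S$, $\mathbf n$, $b_i$ and $t'$.

The corresponding tuples have measure at most $(\prod_ir_i)^d$. For T1 use the real parts, and for T3 use both parts. For T2 use the real part of one member of each conjugate pair and the imaginary part of the other. By (23) and the Cauchy–Schwarz inequality,
$$\sum_i\frac1{b_i+q-1}\ge\frac{D^2}{L+Dq}.$$
With (20) and (22), the measure is therefore at most $S^Ce^{-(1+c_0)\psi(M)/M}$.

There are at most $S^C$ choices of $\mathbf n$ and the $b_i$. For each of them there are at most $3Se^{\psi(M)/M}$ choices of $t'$. By (22), the union has measure at most $S^{C-c_0C_1}$, which is at most $1/S$ for $C_1$ large. ∎
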